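# Greedy active learning of linear separators can lose a power of the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta showed that when the target is uniform over the set $\widehat H$ of possible labelings of a pool, greedy querying needs at most $O(\log|\widehat H|)$ times the optimal expected number of labels. We ask how far this guarantee can be improved for linear separators. We construct pools in $\mathbf R^d$, not in general position, on which a uniformly random separable labeling can be identified with $O(d\log d)$ labels on average, while the greedy rule needs $\Omega((d/\log d)^{3/2})$. The factor therefore cannot be reduced to $(\log|\widehat H|)^{1/2-\epsilon}$. If up to $2d+1$ labels are supplied in advance, a second construction matches the worst ratio possible for arbitrary hypothesis classes, up to a constant.

## 1 Introduction

A pool-based active learner holds $m$ unlabeled points and pays for each label it sees. Its hypothesis class $H$ allows a finite set $\widehat H$ of labelings of the pool, and it must find out which is correct. The standard approach is greedy: ask about the point on which the surviving labelings are most evenly divided.

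Dasgupta [3] proved that for a target uniform over $\widehat H$, the expected cost of this rule is within a factor $4\ln|\widehat H|$ of optimal. For linear separators in $\mathbf R^d$, his motivating class, the factor is $O(d\log m)$. He also gave a nearly matching lower bound, but for an abstract class built for the purpose. He closed by pointing out that the linear separators on a pool form a hyperplane arrangement, a structure which active learning had yet to exploit.

### Does the geometry help?

It is easy to place an abstract example *inside* the class of linear separators, and to choose a prior that ignores every other labeling. The uniform prior leaves no such freedom. Once the pool is chosen, all separable labelings count equally, and the unintended ones tend to swamp the intended ones.

Here is a small example. Evaluate an unknown monic quadratic at $M$ points of the line; its signs are the labels of a linear separator on a parabola. If the two roots are very close, finding them takes about $M$ queries. But most pairs of roots are far apart, and the average cost is only $O(\log M)$. This is essentially the circle example of [3]. One might hope that the same effect removes every instance on which greed does badly.

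We show that it does not.

> There are pools in $\mathbf R^d$ on which, for a uniformly random linearly separable labeling, the greedy rule needs $\Omega(\sqrt d/\log^{5/2}d)$ times as many labels as the best strategy.

The loss can be larger if the learner starts with some labels, and the target is uniform over the labelings consistent with them. Our two constructions have the following expected costs.

| | best strategy | greedy |
|---|---|---|
| no labels given (Theorem 3) | $O(d\log d)$ | $\Omega((d/\log d)^{3/2})$ |
| at most $2d+1$ labels given (Claim 2) | $O(d)$ | $\Omega(d^2/\log d)$ |

Both pools have polynomial size. In both, the best strategy is within a constant factor of perfect binary search. The lower bounds hold however ties are broken, and even if the most even split is only approximated to a constant factor.

### Relation to other lower bounds

For arbitrary classes of $n$ equally likely hypotheses, the worst ratio of greedy to optimal is $\Theta(\log n/\log\log n)$ [3, 7, 9]. Claim 2 attains it. Theorem 3 attains roughly its square root, and we do not know whether this is the truth when no labels are given. We know of no earlier superconstant lower bound for greedy querying under the uniform prior on all linearly separable labelings. Section 6 discusses the closest work.

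## 2 Preliminaries

Let $H$ consist of the functions $x\mapsto\operatorname{sign}(a\cdot x+b)$ on $\mathbf R^d$, and let $\widehat H\subseteq\{+,-\}^m$ be the set of labelings they give to the pool. A strategy is a query tree whose leaves are the elements of $\widehat H$. We identify each node with its version space $S$, the set of labelings that reach it. Let $Q^*$ be the smallest possible average leaf depth, so that $Q^*\ge\log_2|\widehat H|$.

If a query splits a set $S$ into $S^+$ and $S^-$, its *balance* on $S$ is $\min\{|S^+|,|S^-|\}/|S|$. Much as in [4, 5], call a tree *$\alpha$-greedy* if the query at each node has at least $1/\alpha$ times the largest balance available there. The rule of [3] is the case $\alpha=1$. Throughout, $\alpha\ge1$ is fixed, and implied constants depend only on $\alpha$.

It is convenient to work in parameter space. Let $\mathcal F$ be a finite family of affine functions on $\mathbf R^d$. A *cell* of $\mathcal F$ is a nonempty set obtained by prescribing a strict sign for each function. We identify a cell with its sign vector.

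**Lemma 1** *Suppose the functions in $\mathcal F$ are nonconstant and no two are proportional. There is a pool of distinct points $x_0$ and $x_f$ ($f\in\mathcal F$) in $\mathbf R^d$ for which, after the two labels are interchanged at some of the points,*
$$\widehat H=\{\pm(+,s): s\text{ is a cell of }\mathcal F\}.$$

*Proof.* Write $f(\theta)=a_f\cdot(1,\theta)$ with $a_f\in\mathbf R^{d+1}$, and put $a_0=(1,0,\dots,0)$. The displayed set consists of the strict sign patterns that linear functionals take on these vectors. Choose $v$ orthogonal to none of them, and replace each vector $a$ by $a/(v\cdot a)$. This gives distinct points of the hyperplane $\{z:v\cdot z=1\}$, a copy of $\mathbf R^d$. The affine functions on this hyperplane are exactly the restrictions of linear functionals. ∎

Interchanging labels affects neither balances nor costs. So we will specify a pool by giving $\mathcal F$, and speak of querying a function.

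## 3 Bad news after a head start

The lower bound of [3] uses an unattractive search whose answer would make everything else fast. We first reproduce this effect with linear separators, using some initial labels to confine the parameters to a cube.

**Claim 2** *For every large $d$ there is a pool of $O(d^3)$ points in $\mathbf R^d$, at most $2d+1$ of them already labeled, with the following property. The set $S_0$ of separable labelings consistent with the given labels has $\log|S_0|=\Theta(d)$. For a target uniform over $S_0$, some strategy uses $O(d)$ labels in expectation, and every $\alpha$-greedy strategy uses $\Omega(d^2/\log d)$.*

*Proof.* Let $N=2^n$ be large, let $t=\lfloor N/n\rfloor$, and let $K=2^\kappa$ satisfy $4\alpha N<K\le8\alpha N$. The parameters are a *key* $z\in\mathbf R^\kappa$ and *blocks* $w_1,\dots,w_t\in\mathbf R^n$. Take $n$ as large as possible subject to $\kappa+tn\le d$, so that $N=\Theta(d)$. Unused dimensions have no effect.

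The given labels say that $x_0$ is positive and that every parameter lies in $(0,1)$. On a cube, the $\ell_1$ distance to a corner is an affine function. Put $\eta=1/(20N)$, and choose distinct numbers $\tau_{jb}$ ($j\le t$, $b\le n$) from $\{\frac13+i\eta:1\le i\le N\}$. For all corners $y\in\{0,1\}^\kappa$ and $v\in\{0,1\}^n$, the pool contains these queries:

- *Key tests:* is $\|z-y\|_1<i/(4N^2)$? Here $1\le i\le N^2$.
- *Block tests:* is $\|w_j-v\|_1<\eta$?
- *Hints:* is $\|z-y\|_1+w_{jb}<\tau_{jb}$?

In any cell, at most one corner $y$ has a key test or hint that holds, since each requires $\|z-y\|_1<1/2$. Call it the corner of the cell, making an arbitrary choice if there is none.

Give block $j$ the state $(v,\text{hit})$ if its test for $v$ holds. If none of its tests holds, give it the state $(v,\text{miss})$, where $v_b=0$ exactly when hint $(j,b)$ of the cell's corner holds. There are $2N$ possible states for each block.

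Call a cell *regular* if some key test holds, that is, $\|z-y\|_1<1/4$. The hints then spell out $v$ for hits as well as for misses. All states can be realized independently; for a miss, take coordinates in $\{1/20,3/4\}$. So each vector of states belongs to exactly $KN^2$ regular cells.

Now consider the hints of the hit blocks in an irregular cell. Those with $v_b=1$ fail. Among those with $v_b=0$, if one holds then so do all those with larger $\tau_{jb}$, because $0<w_{jb}<\eta$. Hence each vector of states belongs to at most $K(N+1)$ irregular cells. In particular, $\log|S_0|=\Theta(N)$.

A good strategy finds the corner with $K$ key tests and resolves the remaining key tests by binary search. It then spends $n$ hints and one block test on each block. If the cell is irregular, which has probability $O(1/N)$, it asks all $O(N^2)$ hints and block tests instead. Its expected cost is $O(N)$.

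Now suppose a greedy learner has so far asked only block tests. Its version space consists of the cells whose state vector lies in some product set, and at least half of these are regular. If a block has no hit yet and one of its tests is unasked, that test has balance at least $1/(4N)$.

On the other hand, the reflections $z_i\mapsto1-z_i$ preserve this version space. They act transitively on the $K$ versions of any key test or hint, and at most one version holds in a cell. Every such query thus has balance at most $1/K<1/(4\alpha N)$.

So the learner continues with block tests until every block is hit or exhausted. Each missed block costs $N$ labels, and a regular target has $t/2$ of them on average. The expected cost is at least $tN/4$. ∎

Li, Liang and Mussmann [9, Theorem 6.1] prove that for any set $S_0$ of equally likely hypotheses with binary queries, the ratio of exact greedy to optimal is at most $6\log|S_0|/\log Q^*$. This is $O(\log|S_0|/\log\log|S_0|)$. As a function of $|S_0|$, the ratio in Claim 2 is therefore the largest possible, up to a constant.

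## 4 Main result

The cube hid almost all of the arrangement. We now do without it.

**Theorem 3** *Fix $\alpha\ge1$. For every large $d$ there is a pool of $d^{O(1)}$ distinct points in $\mathbf R^d$ whose set $\widehat H$ of all linearly separable labelings has the following properties.*

*(a) $\log|\widehat H|=\Theta(d\log d)$, and under the uniform prior $Q^*=O(d\log d)$.*

*(b) In every $\alpha$-greedy tree, at least $1/150$ of the leaves have depth $\Omega((d/\log d)^{3/2})$.*

Writing $L=\log|\widehat H|$, the ratio of greedy to optimal is
$$\Omega\!\left(\frac{\sqrt d}{\log^{5/2}d}\right)=\Omega\!\left(\frac{\sqrt L}{\log^3L}\right).$$
So for linear separators, the factor $O(d\log m)$ of [3] cannot be replaced by $d^{1/2-\epsilon}(\log m)^{O(1)}$ for any $\epsilon>0$.

## 5 Analysis of the example

### 5.1 Overview

Three things must be arranged without confining the parameters.

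First, a *typical* target must be hard to find. Our blocks are monic polynomials of degree $r$. By the birthday effect, two of their roots are usually so close that separating them takes about $r^2$ queries, although a block has only $r$ parameters.

Second, there must be a key. We use many quadratics, each with a small chance of having both roots in one tiny cluster. Such a quadratic takes an unusually small value next to that cluster. A hint adds to this value a small multiple of a useful function of a block. It reveals the sign of that function if both roots are in the cluster, and otherwise just repeats the sign of the quadratic.

Third, the hints create new cells, and these must not take over the prior. We ensure this by making hints a very small part of the pool.

### 5.2 The pool

Let $r$ be large in terms of $\alpha$, and set
$$\ell=\lceil\ln r\rceil,\quad t=r\ell^3,\quad K=10^8\lceil\alpha\rceil r^2\ell^2,\quad k=2K\ell,\quad w=r^{30},\quad M=Kw.$$
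The parameters are the coefficients of $t$ monic polynomials $p_1,\dots,p_t$ of degree $r$ (the *blocks*) and of $k$ monic quadratics $g_1,\dots,g_k$ (the *keys*). The dimension is
$$D=tr+2k=\Theta(r^2\ell^3),$$
which is at most $r^3$. Also put $\rho=2^{r+1}$, $\Lambda=2^r\rho^{Mr}$ and $\delta=1/(10\Lambda)$.

Each polynomial has $M$ *sites*, real numbers indexed $1,\dots,M$ in increasing order. For $1\le c\le K$, *group* $c$ consists of sites $(c-1)w+1,\dots,cw$.

- For a block, site $s$ is $\rho^s$.
- For a key, the last site of group $c$ is the integer $c$. The other sites of the group are distinct points of $[c-2\delta,c-\delta]$.

Write $p_j(z)=\sum_{i=0}^r(-1)^ie_{j,i}z^{r-i}$, where $e_{j,0}=1$, and define
$$L_{j,i,c'}=e_{j,i}-\rho^{c'w}e_{j,i-1}\qquad(1\le i\le r,\ 1\le c'<K).$$
The family $\mathcal F$ has two kinds of functions:

- *Site queries:* the value of each polynomial at each of its sites.
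- *Hints:* $g_u(c)+4\delta^2L_{j,i,c'}$, for all $u\le k$, $c\le K$ and all $j,i,c'$.

These functions are affine in the parameters, nonconstant, and pairwise non-proportional, so Lemma 1 gives a pool. The number of hints is $A\le kK^2tr\le r^9$, and the pool has size $m\le2r^3M$.

The sites of a polynomial cut the line into *gaps* $0,\dots,M$, where gap $s$ lies between sites $s$ and $s+1$ and the two outer gaps are unbounded. Call gap $s$ *marked* if $s\equiv0$ or $-1\pmod w$. At most a fraction $3/w$ of the gaps are marked. Each unmarked gap lies inside a group, and each group has $w-2$ of them.

The signs of a monic polynomial of degree $n$ at $\pm\infty$ are fixed. Its signs at the sites are therefore equivalent to the set $Z$ of gaps across which the sign changes. The possible sets are exactly those of size $n,n-2,n-4,\dots$: put one root in each chosen gap and multiply by a power of $z^2+1$. Their number is
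$$\Phi_n=\sum_{i\ge0}\binom{M+1}{n-2i}=\sum_{i\le n}\binom Mi.$$

A *coarse cell* is a cell of the site queries alone, that is, a choice of $Z$ for every polynomial. There are $B=\Phi_r^t\Phi_2^k$ of them. Call $Z$ *clean* if it has the full size $n$ and contains no marked gap. The polynomial then has exactly one root in each gap of $Z$, and no other roots. A coarse cell is *clean* if all its sets are, and *dirty* otherwise. A key is *open at $c$* if its set consists of two unmarked gaps of group $c$.

**Lemma 4** *On a clean coarse cell, every hint $g_u(c)+4\delta^2L_{j,i,c'}$ has a constant nonzero sign. If $g_u$ is open at $c$, the hint is positive exactly when the $i$th largest root of $p_j$ lies in a group beyond $c'$. Otherwise it has the sign of $g_u(c)$.*

*Proof.* The roots of $p_j$ satisfy $\rho^M>a_1>\dots>a_r>1$, and $e_i=e_{j,i}$ is their $i$th elementary symmetric function. Thus $a_1\cdots a_i\le e_i\le2^ra_1\cdots a_i$, and so
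$$2^{-r}a_i\le e_i/e_{i-1}\le2^ra_i.$$
Let $\tau=\rho^{c'w}$ and $L=L_{j,i,c'}$. Both gaps adjacent to the site $\tau$ are marked, so $a_i>\rho\tau$ or $a_i<\tau/\rho$. In the first case $L\ge\tau e_{i-1}$, and in the second $L\le-\tau e_{i-1}/2$. Hence $L$ has the sign of $a_i-\tau$, and $2\le|L|\le\Lambda$.

If $g_u$ is open at $c$, then $|g_u(c)|\le4\delta^2<4\delta^2|L|$. If not, one of its roots is at distance at least $1/2$ from $c$ and the other at distance at least $\delta$. Then $|g_u(c)|\ge\delta/2>4\delta^2\Lambda$. ∎

### 5.3 The hints hardly change the prior

We use a form of the classical deletion and restriction count for arrangements (cf. [11]).

**Lemma 5** *Let $U$ be a relatively open convex subset of an affine subspace $V$, and let $\mathcal A$ be a finite family of affine functions. The number of cells of $\mathcal A$ that meet $U$ is at most the number of subfamilies $J\subseteq\mathcal A$ whose common zero set in $V$ meets $U$ and has codimension $|J|$ in $V$.*

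*Proof.* We use induction on $|\mathcal A|$; the case of empty $\mathcal A$ or empty $U$ is clear. Pick $f\in\mathcal A$. If $f$ is constant on $V$, delete it. Otherwise, a cell of $\mathcal A\setminus\{f\}$ yields two cells meeting $U$ only if it meets $U\cap\{f=0\}$. Apply the induction hypothesis for $\mathcal A\setminus\{f\}$ to $U\subseteq V$, and to $U\cap\{f=0\}\subseteq V\cap\{f=0\}$. The two bounds count the subfamilies without $f$ and with $f$, respectively. ∎

Let $\mathbf P_0$ and $\mathbf E_0$ refer to a uniformly random coarse cell $C$. Under $\mathbf P_0$, the sets of the different polynomials are independent.

**Lemma 6** *(a) $\mathbf P_0(C\text{ is dirty})=O(r^4/w)$.*

*(b) A coarse cell $C$ contains at most $1+A\cdot\mathbf 1[C\text{ dirty}]+X(C)$ cells of $\mathcal F$, where $X\ge0$ and $\mathbf E_0X=O(r^{24}/M^2)$.*

*(c) $|\widehat H|=(2+o(1))B$.*

*Proof.* A given set has less than full size with probability $O(r^2/M^2)$. Given full size, it contains a marked gap with probability at most $3r/w$. There are at most $r^3$ polynomials, which proves (a).

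For (b), let $X(C)$ count the families $J$ of two or more hints whose common zero set meets $C$ and has codimension $|J|$. The bound on the number of cells follows from Lemma 4, and from Lemma 5 with $U=C$.

To estimate $\mathbf E_0X$, let $I_i$ count the families of $i$ site queries in which each polynomial appears at most as often as its degree. Then $\sum_iI_i=B$. For $i<D$, such a family can be extended in at least $M-r$ ways, so
$$I_i\le\frac{D}{M-r}I_{i+1}\le\frac{2D}MI_{i+1}.$$
A family of site queries with independent linear parts obeys this restriction on degrees. By Lemma 5, an affine subspace of codimension $j$ therefore meets at most $\sum_{i\le D-j}I_i\le(2D/M)^jB$ coarse cells. Consequently
$$\mathbf E_0X\le\sum_{j\ge2}(2AD/M)^j=O(r^{24}/M^2).$$

Every coarse cell contains at least one cell, so (c) follows from (a), (b) and Lemma 1. ∎

Since $(M/n)^n\le\Phi_n\le(M+1)^n$, we get $\log|\widehat H|=\Theta(D\log M)=\Theta(D\log D)$.

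### 5.4 A fast strategy

Rare targets can cost nearly $M$ labels per polynomial, so it is not enough to handle most of them.

**Lemma 7** $Q^*=O(D\log M)$.

*Proof.* A *full scan* of a polynomial of degree $n$ works as follows. For $i=\lceil\log_2M\rceil,\dots,0$, query the sites whose index is divisible by $2^i$. As soon as the known signs, including those at $\pm\infty$, show $n$ changes, stop and locate each change by binary search. If this never happens, all sites get queried. Either way $Z$ is determined.

Let $\Delta$ be the least difference between two elements of $Z$ when $|Z|=n$, and let $\Delta=1$ otherwise. Once $2^i\le\Delta$, any two elements of $Z$ are separated by a queried site. So a full scan costs at most $2M/\Delta+O(n\log M)$.

A *restricted scan* of a block is given a list of at most $r$ groups. It queries the last site of each, and then proceeds like a full scan using only sites in these groups, until it sees $r$ changes and locates them by binary search. It may fail to see $r$ changes, but it never returns a wrong answer. If $Z$ is clean and contained in the listed groups, it succeeds at cost at most
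$$2rw/\Delta+O(r\log M)=(r/K)\cdot2M/\Delta+O(r\log M).$$

Here is the strategy. It never repeats a query.

1. Query $x_0$. From now on each label gives the sign of a function in $\mathcal F$.
2. Run a full scan on every key.
3. If some key $g_u$ is open at some $c$, treat each block as follows. Use binary search over the hints for $(u,c)$ to guess the group of each root, reading them as in Lemma 4. Then alternate between a restricted scan of these groups and a full scan, until one succeeds. If no key is open, use full scans alone.
4. The coarse cell $C$ is now known. If it is dirty, query all hints.

By Lemma 4, this always identifies the target. Its cost is at most $m$, and also at most
$$F(C)=O(D\log M)+\sum_{\text{keys}}\frac{2M}\Delta+\lambda(C)\sum_{\text{blocks}}\frac{4M}\Delta+A\cdot\mathbf 1[C\text{ dirty}],$$
where $\lambda(C)=r/K\le1/r$ if $C$ is clean and has an open key, and $\lambda(C)=1$ otherwise.

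*Clean cells.* For a polynomial of degree $n$, a union bound over pairs gives $\mathbf P_0(\Delta\le x)=O(n^2x/M)$ for $x\ge1$. Summing over powers of two, $\mathbf E_0[M/\Delta]=O(n^2\log M)$.

A key is open with probability $K\binom{w-2}2/\Phi_2\ge1/(2K)$. So the event that no key is open has probability at most $e^{-\ell}\le1/r$, and it is independent of the blocks. Hence
$$\mathbf E_0[F\cdot\mathbf 1[\text{clean}]]=O\!\left(D\log M+k\log M+\tfrac1r\cdot tr^2\log M\right)=O(D\log M).$$

*Dirty cells.* Fix a polynomial. We bound $\mathbf E_0[(M/\Delta)\mathbf 1[\text{dirty}]]$ by considering three ways in which $C$ can be dirty.

- Another polynomial's set is not clean. By independence, this contributes $O(r^6\log M/w)$.
- This polynomial's set has less than full size. This contributes $O(r^2/M)$.
- Its set has full size and contains a marked gap. A union bound over the marked element and the close pair shows that this occurs together with $\Delta\le x$ with probability $O(r^3x/(wM))$. This contributes $O(r^3\log M/w)$.

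Summing over the polynomials, and using Lemma 6(a) for the other terms of $F$, we get $\mathbf E_0[F\cdot\mathbf 1[\text{dirty}]]=O(r^{13}/w)$.

There are at least $B$ cells. By Lemma 6(b), the average cost over cells is at most
$$\mathbf E_0F+A\,\mathbf E_0[F\cdot\mathbf 1[\text{dirty}]]+m\,\mathbf E_0X=O(D\log M)+O(r^{22}/w)+O(r^{27}/M).$$
The last two terms are $o(1)$. ∎

### 5.5 The greedy learner

For a clean block, a site query reveals the parity of the number of roots below the site. We need two facts about such queries: they always allow some progress, and they usually need many steps to finish. The proofs are in the appendix.

**Lemma 8** *Let $r$ be large and let $b\ge r$ be an integer. Let $Z$ be a uniformly random $r$-subset of $\{1,\dots,br^2\}$. A query $s$ returns the parity of $|Z\cap\{1,\dots,s\}|$. Let $V$ be the collection of $r$-subsets consistent with the answers so far.*

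*(a) If $|V|\ge2$ after $q$ queries, some query has balance at least $1/(72(q+1))$ on $V$.*

*(b) An adaptive strategy with at most $r^2/2$ queries reaches $|V|=1$ with probability at most $9/10$.*

We apply this to the $K(w-2)$ unmarked gaps of a block. Put $N=\lfloor r^2/2\rfloor$.

**Lemma 9** *In every $\alpha$-greedy tree $T$, at least $1/150$ of the leaves have depth at least $tN/20$.*

*Proof.* Let $G\subseteq\widehat H$ consist of the labelings in which $x_0$ is positive and the coarse cell is clean. By Lemmas 4 and 6, $|G|\ge|\widehat H|/3$. All probabilities below are for a target uniform over $G$. For such a target the sets $Z$ are independent, and each is a uniformly random set of unmarked gaps of full size. The tree, of course, is greedy with respect to all of $\widehat H$.

A query *touches* $(u,c)$ if it is a site query of $g_u$ in group $c$, or a hint involving $g_u(c)$. It *unlocks* the target if, in addition, $g_u$ is open at $c$. For a node $S$ of $T$, let $S^\circ\subseteq S$ be the set of targets in $G$ that reach $S$ without being unlocked.

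By Lemma 4, a query that touches $(u,c)$ without unlocking has an answer determined by the set of $g_u$ alone. So whenever $S^\circ$ is nonempty, it is a product
$$S^\circ=\prod_jV_j\times\prod_uV'_u.$$
Here $V_j$ consists of the clean sets consistent with the site queries made on $p_j$. The factor $V'_u$ consists of the clean sets that are open at no touched group and give the recorded signs of $g_u$.

Call block $j$ *settled* if $|V_j|\le1$ or it has received at least $N$ site queries. Put
$$\beta=\frac1{21600\,\alpha N},\qquad W=\lceil48/\beta\rceil.$$
Call an internal node $S$ *wild* if it has a child $S_1$ with $|S_1^\circ|<(\beta/4)|S^\circ|$.

Cut each path of $T$ at the first node $S$ where one of the following holds:

1. $|S^\circ|<|S|/300$;
2. $S$ has $W$ wild proper ancestors;
3. every block is settled.

Every leaf satisfies the first or third condition. At a node above the cut, some block is unsettled. By Lemma 8(a), some site query has balance at least $1/(72N)$ on $S^\circ$, and hence at least $1/(21600N)$ on $S$. So *every query above the cut has balance at least $\beta$*.

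A target in $G$ is either unlocked above the cut, or belongs to $S^\circ$ for exactly one cut node $S$. We go through the possibilities.

*Cut nodes of the first kind.* Their version spaces are disjoint, so their sets $S^\circ$ have total size at most $|\widehat H|/300\le|G|/100$.

*Cut nodes of the second kind.* We use a standard Hellinger affinity argument. At a node $S$ above the cut, with children $S_\pm$, let $a_\pm=|S_\pm^\circ|/|S^\circ|$ and $b_\pm=|S_\pm|/|S|$. Since $a_++a_-\le1$,
$$\sum_\pm\sqrt{a_\pm b_\pm}\le1-\tfrac12\sum_\pm\left(\sqrt{a_\pm}-\sqrt{b_\pm}\right)^2.$$
This is always at most $1$. At a wild node it is at most $1-\beta/8$, because $b_\pm\ge\beta$ while one of $a_\pm$ is below $\beta/4$.

Let $\omega(S)$ count the wild proper ancestors of $S$. It follows that the quantity $\sqrt{|S^\circ||S|}\,(1-\beta/8)^{-\omega(S)}$, summed over two children, is at most its value at the parent. Summing over the cut nodes of the second kind,
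$$\sum|S^\circ|\le\sum\sqrt{|S^\circ||S|}\le(1-\beta/8)^W\sqrt{|G||\widehat H|}\le\sqrt3\,e^{-6}|G|<|G|/100.$$

*Unlocking above the cut.* Fix a key $u$. The pairs open at one given group form a fraction
$$\binom{w-2}2\Big/\binom{K(w-2)}2\in\left[\frac1{2K^2},\frac1{K^2}\right]$$
of its clean sets.

Suppose $S$ is above the cut and $S^\circ$ contains a target in which $g_u$ is open at $c$. Then $(u,c)$ has not been touched, and every query touching key $u$ has been answered $+$. So $V'_u$ still contains all pairs open at $c$. Each non-wild ancestor that touches key $u$ multiplies $|S^\circ|$ by at most $1-\beta/4$, and changes only the factor $V'_u$. The number of ancestors of $S$ that touch key $u$ is therefore at most
$$R=W+(4/\beta)\ln(2K^2).$$
For large $r$, we have $R+1\le21\ell/\beta$.

Now fix the sets of all polynomials except $g_u$. The targets in which $g_u$ is open give identical answers for as long as they stay locked, so they follow a single path. Consider the last node of this path, above the cut, at which one of them is first unlocked through key $u$. The bound just proved shows that at most $R+1$ groups of $g_u$ are touched up to and including that node.

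So the first unlocking occurs above the cut and through key $u$ with probability at most $(R+1)/K^2$. Summed over the keys, this is
$$\frac{k(R+1)}{K^2}\le\frac{42\ell^2}{\beta K}\le\frac{42\cdot10800}{10^8}<\frac1{100}.$$

*Cut nodes of the third kind.* We have shown that with probability at least $0.97$, the target arrives still locked at a node where every block is settled.

Call block $j$ *lucky* if the target arrives still locked at a node where $|V_j|=1$ and $p_j$ has received fewer than $N$ site queries. Fix the sets of all other polynomials. The run of $T$ up to the first unlocking is then an adaptive parity strategy for block $j$: neither the other answers, nor whether a given query unlocks, depend on this block. By Lemma 8(b), the block is lucky with probability at most $9/10$.

By Markov's inequality, the probability that $0.95t$ or more blocks are lucky is at most $18/19$. So with probability at least $1/19-0.03>1/50$, the target arrives locked at a node where all blocks are settled, and more than $t/20$ of its blocks are unlucky. Each of these has received at least $N$ queries. Since $|G|\ge|\widehat H|/3$, the lemma follows. ∎

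*Proof of Theorem 3.* Take the largest $r$ for which $D\le d$, so that $D=\Theta(d)$. Placing the pool in a $D$-dimensional subspace of $\mathbf R^d$ does not change $\widehat H$. Part (a) follows from Lemmas 6 and 7. Part (b) follows from Lemma 9, since
$$tN=\Theta(r^3\ell^3)=\Theta\big((D/\log D)^{3/2}\big).\qquad∎$$

## 6 Related work

### Greedy search for general classes

Kosaraju, Przytycka and Borgstrom [7] and Dasgupta [3] give logarithmic upper bounds, and lower bounds of order $\log n/\log\log n$, for $n$ equally likely hypotheses. Li, Liang and Mussmann [9] close this gap. Our constructions take from Claim 4 of [3] the idea of a slow first search that enables fast later ones. What is new is its realization by the whole of a hyperplane arrangement, with every cell weighted equally.

### Greedy search for linear separators

Gonen, Sabato and Shalev-Shwartz [5] study greedy splitting when labelings are weighted by volume. They give upper and lower bounds in terms of margin and numerical precision. That prior is highly non-uniform, so it defines a different rule from ours. Nowak [10] gives geometric conditions on the available queries under which greedy search needs only $O(\log|\widehat H|)$ of them.

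### Uniformly random cells

Jamieson and Nowak [6], for rankings, and Kumar, Singla, Yue and Chen [8], for arrangements in general position, use the same kind of prior as we do. Their learners go through the queries in a random order and ask those whose answers are not yet implied. Bodini [2] shows that the algorithm of [6] can exceed the entropy bound by a factor of order $\sqrt d$, contrary to the original analysis. That result concerns a learner that ignores balance, and gives no bound for greedy trees.

### Polynomials with random roots

Ben-Eliezer, Hopkins, Yang and Yu [1] learn the signs of a degree-$r$ polynomial with random roots on $M$ random points using $\tilde O(r^2\log M)$ queries, by exposing the sign changes and then searching for each. Our full scan is a deterministic version of this method. They also show that signs of derivatives are useful extra queries. Our functions $L_{j,i,c'}$ play a similar role, using the classical fact that ratios of consecutive coefficients approximate positive roots.

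## 7 Open directions

With no labels given, the worst ratio for linear separators is now known to lie between $(\log|\widehat H|)^{1/2-o(1)}$ and $O(\log|\widehat H|/\log\log|\widehat H|)$. Which exponent is right? Our square root comes from the birthday effect, which gives a search of length $r^2$ in $r$ dimensions. A natural route to a larger exponent would be an arrangement whose typical cell is much harder to find than this.

Our pools are far from general position, and their coordinates span a very wide range of scales. Does greedy querying do better for pools in general position, or for pools with coordinates of low precision? And is its ratio under the uniform prior bounded, over all pools, by a function of $d$ alone?

## 8 Appendix on parity queries

### 8.1 Lemma 8(a): a useful query exists

The $q$ queries cut the ground set into at most $q+1$ intervals. Membership of an $r$-set in $V$ depends only on how many elements it has in each interval. For each interval $I$, consider two tests:

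- whether the first element of $I$ belongs to $Z$;
- the parity of the number of elements of $Z$ among the first $\lfloor|I|/2\rfloor$ elements of $I$.

On $V$, each test is equivalent to a query, because the parity before $I$ is known.

Draw $Z$ and $Z'$ independently and uniformly from $V$. Call an interval *mixed* for $Z$ if $Z$ contains some but not all of it. Let $p$ be the probability that $Z$ has a mixed interval.

Condition on the interval counts of $Z$, and suppose $I$ is mixed, with length $n$ and count $a$. Then $Z\cap I$ is a uniformly random $a$-subset of $I$. Match the $i$th element of $I$ with the $(i+\lfloor n/2\rfloor)$th, for $i\le\lfloor n/2\rfloor$.

With probability at least $1/2$, some matched pair has exactly one element in $Z$. To see this, assume $a\le n/2$, passing to the complement if necessary. A random element of $Z\cap I$ is matched with probability at least $(n-1)/n$, and its partner then lies outside $Z$ with probability $(n-a)/(n-1)$. The product is at least $1/2$.

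Swapping the first such pair is an involution that reverses the second test for $I$. So each outcome of this test has conditional probability at least $1/4$. Thus some test distinguishes $Z$ from $Z'$ with probability at least $p/4$.

If neither set has a mixed interval and $Z\ne Z'$, a test of the first kind distinguishes them. Since $|V|\ge2$, this event has probability at least $1/2-2p$.

Now $\max\{p/4,\,1/2-2p\}\ge1/18$. There are at most $2(q+1)$ tests, so one of them distinguishes $Z$ from $Z'$ with probability at least $1/(36(q+1))$. A query of balance $\gamma$ does so with probability at most $2\gamma$, which gives the bound. ∎

### 8.2 Lemma 8(b): a close pair stays hidden

Divide the ground set into $r^2$ bins of $b$ consecutive elements. A query splits at most one bin.

Let $U$ be an $(r-2)$-set whose elements lie in distinct bins, and answer the strategy's queries according to $U$. At every stage, at least $r^2/2-r$ bins are unsplit and disjoint from $U$. Adding any two elements of one such bin to $U$ gives an $r$-set with the same answers. So the run is a legitimate one, and when it ends, none of these $r$-sets has been identified.

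Each of these sets has exactly one doubly occupied bin, so it determines $U$. There are at most $(br^2)^r/r!$ sets in all. The fraction left unidentified is therefore at least
$$\frac{\binom{r^2}{r-2}b^{r-2}\left(\frac{r^2}2-r\right)\binom b2}{(br^2)^r/r!}
=\prod_{i=0}^{r-3}\left(1-\frac i{r^2}\right)\cdot\frac{r-1}r\cdot\left(\frac12-\frac1r\right)\cdot\frac{b-1}{2b}.$$
The first product is at least $1/2$. So the whole expression is at least $1/8-o(1)$, which exceeds $1/10$ for large $r$. ∎
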